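# Classical Tautologies Have Condensed Detachment Proofs with Lemmas Barely Larger than the Goal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provers for condensed detachment discard lemmas that are too large, too deep or contain too many variables. We show that for classical propositional logic these restrictions are complete with thresholds only an additive constant above the goal. Fix any finite axiom system in the connectives $\to$, or $\to$ and $\neg$. Every tautology has a proof in which each lemma, apart from finitely many that depend only on the axioms, exceeds the goal by at most an absolute constant in size, height and number of variables simultaneously. If the goal is organic, so are these lemmas. The number of steps is polynomial in the size of the goal and the length of a resolution refutation of the ordinary clausal form of its negation. For size alone in implicational logic the constant 4 suffices, and an additive bound also holds intuitionistically. For the older method of substitution and detachment the additive bound fails. For Łukasiewicz's shortest axiom, the proofs can moreover be given the structural features that Wernhard and Bibel observed in historical proofs, if weakly organic lemmas are admitted.

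## 1 Introduction

A prover that derives consequences from axioms has to decide which of them to keep. In a cut-free sequent calculus the goal settles this question, since only its subformulas matter. Hilbert systems offer no such guidance, because the major premise of modus ponens contains both the minor premise and the conclusion. Provers for Meredith's *condensed detachment* (CD) [13], which combines modus ponens with unification, therefore rely on heuristics. They discard lemmas whose size, height or number of variables exceeds a threshold [11, 12, 17].

Wernhard and Bibel [18] approached the question through human proofs. They examined every subproof in the derivations of the Tarski–Bernays axioms from Łukasiewicz's shortest axiom that were given by Łukasiewicz [10] and by Meredith [13]. The lemmas turned out to be small and shallow. Up to a vacuous antecedent they are also *organic*, that is, free of tautologous proper subformulas. Almost every step combines a proof with one of its own subproofs, and paths in the proof tree do not run far in one direction. Wernhard and Bibel asked whether such features mark out a smaller space in which to look for proofs. Their evidence is empirical.

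We prove that restrictions of this kind can be imposed together without losing any tautology. The thresholds need only lie an additive constant above the values for the goal, once a fixed finite set of lemmas is exempted. This is a quantitative counterpart of the subformula property, and it holds for every finite axiomatization. To combine two lemmas of size $n$, one expects to need a major premise of size about $2n$. Unification makes this unnecessary.

Our results are as follows. Here $\alpha$ is a finite axiom system, $F$ is the goal, $c$ is an absolute constant, and $c_\alpha$ depends only on $\alpha$.

1. In classical implicational logic, lemmas of size at most $\max(c_\alpha,|F|+4)$ suffice (Theorem 6). In intuitionistic implicational logic the same holds with $c$ in place of 4 (Theorem 7).
2. With explicit substitution and detachment, some classical implicational tautologies require formulas of size $|F|+\Omega(\sqrt{|F|})$ (Theorem 8).
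3. In classical logic with $\to$, or with $\to$ and $\neg$, all lemmas larger than $c_\alpha$ can be kept within $c$ of the goal in size, height and number of variables at once. They can be kept organic if the goal is organic. Proofs of this form polynomially simulate resolution on the ordinary clausal form of $\neg F$. This is the main result (Theorem 16).
4. For Łukasiewicz's axiom, such a proof can be found among the proof-subproof terms of [18], with at most six successive left edges and three successive right edges, if weakly organic lemmas are admitted (Corollary 19).

Section 2 reviews earlier work and fixes the formal basis. Section 3 treats size alone, where the central idea is easiest to see. Section 4 develops it into a general way of realizing inference rules by detachment, and Sect. 5 uses this to prove the main theorem. Section 6 draws consequences for proof search, and Sect. 7 concludes.

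## 2 Condensed Detachment and Restrictions on Lemmas

### 2.1 Earlier Work

Kalmár's completeness proof [9] yields Hilbert proofs whose formulas have size linear in that of the goal, with a factor larger than one. Related questions about the space needed by Frege systems are studied in [1]. We know of no earlier additive bound on size, and of no completeness result for the restriction to organic lemmas.

The closest result in kind is due to Beeson, Veroff and Wos [2]. They justify another heuristic for CD, the deletion of double negations, for certain axiom systems. Their proof transforms a proof built from instances of the axioms. Theorem 8 shows that such proofs do not satisfy our bounds. Wernhard's recent work on theorem generation [17] combines size thresholds with proof-subproof enumeration and evaluates them experimentally.

Our proofs borrow Kalmár's evaluation lemma, the separation of a tree into balanced pieces [16], one-sided definitions of subformulas [14], and the removal of definitions by substitution [4]. The intuitionistic case uses a variant of Dyckhoff's calculus [5].

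### 2.2 Notation

Formulas are built from variables with $\to$ (the *implicational* language) or with $\to$ and $\neg$ (the *full* language). Implication associates to the right. For a list $\Gamma=A_1,\dots,A_j$ of *hypotheses*, $\Gamma\to E$ stands for $A_1\to\dots\to A_j\to E$.

The *size* $|F|$ is the number of occurrences of connectives in $F$. We write $h(F)$ for its height as a tree and $v(F)$ for its number of distinct variables. These are the measures FT, FH and FV of [18]. The number of leaves of $F$ is at most $|F|+1$ and at most $2^{h(F)}$. Passing to a more general formula never increases size or height, but it can increase the number of variables.

An occurrence of a subformula is *negative* if it lies within an odd number of antecedents and negations, and *positive* otherwise. Truth values depend monotonically on positive occurrences and antitonically on negative ones.

**Definition 1.** A tautology is *organic* if none of its proper subformulas is a tautology. It is *weakly organic* if it has the form $y\to L$, where $L$ is organic and the variable $y$ does not occur in $L$. A formula is *inert* if none of its subformulas, including itself, is a tautology.

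**Proposition 2.**

1. Inert formulas are satisfiable, and their generalizations are inert.
2. A formula in which no variable occurs with both polarities is inert.
3. If $A,B$ are inert and the variable $t$ occurs in neither, then $\neg A$, $A\to t$, $t\to A$ and $(t\to A)\to B$ are inert.

*Proof.* (1) An unsatisfiable formula has the form $\neg A$ or $A\to B$ with $A$ a tautology, and instances of tautologies are tautologies. (2) A subformula is falsified by making its positive variables false and its negative variables true. (3) Use (1) for $\neg A$ and $A\to t$. For $t\to A$ make $t$ true and $A$ false. For the last formula make $t$ and $B$ false. ∎

### 2.3 D-Terms and Their Lemmas

An *axiom system* $\alpha$ for a logic is a finite set of formulas from which exactly its theorems follow by substitution and detachment. Unless stated otherwise, the logic is classical, in either language.

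*D-terms* are built from labels for the axioms with a binary symbol $\mathsf D$. The *most general theorem* (MGT) of a label is its axiom. If $d_1,d_2$ have MGTs $L_1,L_2$, renamed apart, the MGT of $\mathsf D(d_1,d_2)$ is $w\theta$. Here $w$ is a new variable and $\theta$ is a most general unifier (mgu) of $L_1$ and $L_2\to w$. We consider only D-terms whose MGT exists, and we treat MGTs up to renaming of variables.

The *lemmas* of $d$ are the MGTs of its subterms. Its *compacted size* $\mathrm{csize}(d)$ is the number of its distinct compound subterms. We say that $d$ *proves* each instance of its MGT. If $d_1$ proves $A\to B$ and $d_2$ proves $A$, then $\mathsf D(d_1,d_2)$ proves $B$ [8]. Hence every theorem is proven by some D-term.

To control the number of variables we need D-terms with a prescribed MGT. Hindley's converse principal type theorem [6], [7, Chap. 7] states that every theorem of intuitionistic implicational logic is the MGT of a D-term over the axioms $x\to y\to x$ and $(x\to y\to z)\to(x\to y)\to x\to z$. It has the following consequence, known as D-completeness (compare [2, 7]).

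**Proposition 3.** For every classical axiom system, every tautology $F$ is the MGT of some D-term.

*Proof.* By inspection, no tautology is strictly more general than one of the two formulas above or than $\neg x\to x\to y$. Any D-term that proves one of these three therefore has it as MGT. So Hindley's theorem transfers to the given axioms.

Replace the negated subformulas of $F$, from the inside out, by new variables $u_1,\dots,u_j$. This gives implicational formulas $F_0,A_1,\dots,A_j$ such that solving the equations $u_i=\neg A_i$ turns $F_0$ into $F$. With new variables $y_i$, the formula
$$(u_1\to A_1\to y_1)\to\dots\to(u_j\to A_j\to y_j)\to F_0\to F_0$$
is an MGT by Hindley's theorem. Detaching $j$ times with $\neg x\to x\to y$ yields $F\to F$. Detaching with any proof of $F$ then yields $F$. ∎

Throughout, $c$ and the constants in $O(\cdot)$ are absolute. Each construction uses finitely many fixed theorems, its *kernel formulas*. We fix a D-term for each of them. We choose $c_\alpha$ to bound the sizes of the axioms, the sizes of all lemmas of these D-terms, and their total compacted size.

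### 2.4 Case Analyses

**Definition 4.** Let $\rho$ be a partial assignment of truth values to the variables of $F$. It *settles* $F$ if $F$ becomes true when the assigned variables receive their values, all other positive leaves receive 0, and all other negative leaves receive 1.

A *case analysis* for $F$ is a sequence of partial assignments that ends with the empty one, in which each member $\rho$ satisfies one of two conditions:

- $\rho$ settles $F$;
- for some variable $x$ not assigned by $\rho$ and for both $\beta\in\{0,1\}$, an earlier member is contained in $\rho\cup\{x\mapsto\beta\}$.

The least length of a case analysis is $\mathrm{res}(F)$.

For a tautology $F$, the complete decision tree shows that $\mathrm{res}(F)<2^{v(F)+1}$. Now consider the ordinary clausal form of $\neg F$, obtained by moving negations inward and distributing. A resolution refutation of it becomes a case analysis when tautologous clauses are dropped and every other clause is replaced by the least assignment that falsifies it. So $\mathrm{res}(F)$ is at most the length of any such refutation, tree-like or not.

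## 3 Bounding the Size of Lemmas

In this section all formulas are implicational. A formula is *derivable within $N$* if it is proven by a D-term all of whose lemmas have size at most $N$. We constantly use the following observation:

> If $A\to B$ and $A$ are derivable within $N$ and $|B|\le N$, then $B$ is derivable within $N$.

Indeed, the only new lemma is a generalization of $B$. There is no condition on the size of $A\to B$, which may be a large instance of a small lemma.

### 3.1 Rearranging Hypotheses

The kernel formulas include $x\to x$, $x\to y\to x$ and the following intuitionistic theorems.

$$\begin{aligned}
&\text{(K1)}\quad x\to(x\to z)\to z\\
&\text{(K2)}\quad (((a\to x)\to z)\to s)\to(x\to z)\to a\to s\\
&\text{(K3)}\quad ((x\to x)\to s)\to s\\
&\text{(K4)}\quad x\to((u\to u)\to x\to w)\to w
\end{aligned}$$

**Lemma 5 (Permutation).** In classical or intuitionistic logic, let $\Gamma\to E$ be derivable within $N\ge\max(c_\alpha,|\Gamma\to E|+2)$. Then so is $\Gamma'\to E$ for every permutation $\Gamma'$ of $\Gamma$.

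*Proof.* Write the formula as $A_1\to\dots\to A_j\to X$ and let $z$ be new. By (K1) we obtain $((A_1\to\dots\to A_j\to X)\to z)\to z$. Then $j$ applications of (K2) give
$$(X\to z)\to A_j\to\dots\to A_1\to z.$$
All these formulas have size $|\Gamma\to E|+2$. Applying (K3) to the instance with $X$ for $z$ gives $A_j\to\dots\to A_1\to X$. So any prefix of $\Gamma$ can be reversed, and prefix reversals generate all permutations. ∎

### 3.2 Classical Implicational Logic

We add three classical tautologies to the kernel.

$$\begin{aligned}
&\text{(K5)}\quad ((q\to p)\to s)\to(s\to z)\to(q\to z)\to z\\
&\text{(K6)}\quad (((a\to s)\to z)\to(x\to z)\to z)\to(s\to z)\to((a\to x)\to z)\to z\\
&\text{(K7)}\quad ((s\to z)\to(a\to z)\to z)\to(s\to z)\to(b\to z)\to(a\to b)\to z
\end{aligned}$$

To check them, note that they are true if $z$ is true. If $z$ is false, then $(s\to z)\to(x\to z)\to z$ means $s\lor x$.

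**Theorem 6 (Size Bound).** For every axiom system $\alpha$ of classical implicational logic, every tautology $F$ is derivable within $\max(c_\alpha,|F|+4)$.

*Proof.* Fix $n$ and put $N=\max(c_\alpha,n+4)$. We show that every tautology $\Gamma\to p$ of size at most $n$, with $p$ a variable, is derivable within $N$. Call variables $q$ and formulas $q\to p$ *literals*. We use induction on the total size of the members of $\Gamma$ that are not literals. By Lemma 5 the order of $\Gamma$ does not matter.

Suppose that all members are literals. Then $\Gamma$ contains $p$, or both $q$ and $q\to p$ for some $q$. Otherwise, making exactly the variables that are members of $\Gamma$ true would falsify the formula. Start from $p\to p$ or from $q\to(q\to p)\to p$, and add the other hypotheses with $x\to y\to x$.

In the remaining case we may write the formula as $F=(A\to B)\to S$, where $A\to B$ is not a literal and $A=A_1\to\dots\to A_j\to q$ with $q$ a variable. The formulas
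$$B\to S\qquad\text{and}\qquad(q\to p)\to A_j\to\dots\to A_1\to S$$
are tautologies of size at most $|F|$, and the induction hypothesis applies to both.

Let $z,b,u,w$ be new variables. From the second formula, (K5) and $j$ applications of (K6) lead to $(S\to z)\to(A\to z)\to z$. Each formula on the way has size $|A|+|S|+4$. Now apply (K7) to the result and (K4) to $B\to S$. We obtain
$$X=(S\to z)\to(b\to z)\to(A\to b)\to z,\qquad Y=((u\to u)\to(B\to S)\to w)\to w.$$
Since $|F|=|A|+|B|+|S|+2$, we have
$$|X|=|A|+|S|+6\le n+4,\qquad |Y|=|B|+|S|+5\le n+3.$$
Finally, $(S\to S)\to(B\to S)\to F$ is an instance both of $X$ and of the antecedent of $Y$, where $w$ becomes $F$. One detachment gives $F$. ∎

The last step shows the mechanism. The common instance contains four copies of the context $S$, whereas each of the lemmas $X$ and $Y$ contains only one. The repeated variables $u$ and $z$ make unification match these two copies and pass the result to the conclusion.

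### 3.3 Intuitionistic Implicational Logic

The mechanism does not depend on two-valued semantics.

**Theorem 7.** For every axiom system $\alpha$ of intuitionistic implicational logic, every theorem $F$ is derivable within $\max(c_\alpha,|F|+c)$.

*Proof.* Let $n=|F|$. "Derivable" means derivable within the stated bound. Every formula that we derive explicitly has size at most $n+O(1)$, which determines $c$.

*Part I. Fixed Rules.* Let $T_1\to T_2\to T$ be a fixed theorem. Suppose that $P_1,P_2$ are derivable, that $T_i\theta$ is an instance of $P_i$, and that $P_1,P_2,T\theta$ have size at most $n+O(1)$. Then $T\theta$ is derivable.

Indeed, the kernel formula $x\to(x\to T_1)\to T_2\to T$ and (K4) give
$$(P_1\to T_1)\to T_2\to T\qquad\text{and}\qquad((u\to u)\to P_2\to w)\to w,$$
where $u$, $w$ and the variables of the fixed theorem are new. Detachment on the common instance $(T_1\theta\to T_1\theta)\to T_2\theta\to T\theta$ gives $T\theta$. For a rule with one premise we take $T_2=T_1$.

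*Part II. Rules under Hypotheses.* Let $\bar\Gamma$ be $\Gamma$ reversed and let $z$ be new. The formula $\Gamma\to E$ is derivable if and only if
$$((\bar\Gamma\to z)\to z)\to(E\to z)\to z$$
is. In one direction, (K1) and (K2) give $(E\to z)\to\bar\Gamma\to z$, and we apply the kernel formula $(x\to s)\to(s\to z)\to x\to z$. In the other direction, (K2) and (K3) give $\Gamma\to(E\to z)\to z$. We move $E\to z$ to the front and apply (K3) with $E$ for $z$.

Write $X'$ for $(s\to z)\to(X\to z)\to z$. If $T_1\to T_2\to T$ is a theorem, then so is $T_1'\to T_2'\to T'$. We apply Part I to the latter, with $\bar\Gamma\to z$ for $s$. Thus we may pass from $\Gamma\to E_1$ and $\Gamma\to E_2$ to $\Gamma\to T\theta$, whenever $T_i\theta$ arises from $E_i$ by a substitution that fixes the variables of $\Gamma$.

*Part III. The Induction.* We derive every theorem $\Gamma\to p$ of size at most $n$, with $p$ a variable, by induction on the total size of the members of $\Gamma$. If $p$ is a member, we proceed as in Theorem 6.

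Otherwise $\Gamma$ has a member $A\to B$, with $A=A_1\to\dots\to A_j\to q$, such that $\Gamma\to A$ is a theorem and either $j\ge1$ or $q$ is in $\Gamma$. To find it, take a normal natural deduction of $p$ from $\Gamma$. It ends in eliminations that start at a member $A\to B$, and it contains a smaller normal deduction of $A$ from $\Gamma$. If $A$ is a variable outside $\Gamma$, repeat with that deduction.

Let $\Gamma_0$ be the rest of $\Gamma$. Both
$$\Gamma_0\to B\to p\qquad\text{and}\qquad\Gamma_0\to A_1\to\dots\to A_j\to(q\to B)\to q$$
are theorems of size at most $n$. For the second, note that $A_1,\dots,A_j$ and $q\to B$ imply $A\to B$. The induction hypothesis applies to the first, and to the second if $j\ge1$. If $j=0$, the second has $q$ among its hypotheses.

Put $\Pi(E)=(E\to y)\to(y\to B)\to y$ with $y$ new. We use Part II with the theorems
$$\begin{gathered}((q\to b)\to q)\to(q\to y)\to(y\to b)\to y,\\
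(a\to(x\to x)\to(x\to b)\to x)\to((a\to x)\to y)\to(y\to b)\to y,\\
((a\to a)\to(a\to b)\to a)\to(b\to p)\to(a\to b)\to p.\end{gathered}$$
The first turns $(q\to B)\to q$ into $\Pi(q)$. The second turns $A_i\to\Pi(E)$ into $\Pi(A_i\to E)$, using the instance with $E$ for $y$. After $j$ such steps we have $\Gamma_0\to\Pi(A)$. The third combines this with $\Gamma_0\to B\to p$ to give $\Gamma_0\to(A\to B)\to p$. ∎

Some assumption on the logic is necessary. Implicational relevance logic is finitely axiomatized and 2-EXPTIME-complete [15]. A polynomial bound on lemma size would let saturation decide it in exponential time, contrary to the time hierarchy theorem.

### 3.4 Comparison with Substitution and Detachment

A proof by *substitution and detachment* is a sequence of formulas, each of which is an axiom, an instance of an earlier formula, or the result of modus ponens on earlier formulas. This is the method that Łukasiewicz used. Consider the tautologies
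$$F_k=p_1\to\dots\to p_k\to(p_1\to\dots\to p_k\to q)\to q,\qquad |F_k|=2k+1.$$

**Theorem 8.** Fix an axiom system of classical implicational logic whose axioms have size at most $a$, and let $k>a$. Every proof of $F_k$ by substitution and detachment contains a formula of size at least $|F_k|+\sqrt{k/2}-2$. If substitution is applied only to axioms, it contains a formula of size at least $2(|F_k|-a)$.

*Proof.* Trace the proof back from $F_k$ to an axiom, following major premises and premises of substitution steps. A formula $L$ reached after $m$ detachment steps has an instance $L\tau=B_m\to\dots\to B_1\to F_k$ in which the $B_i$ are tautologies.

The last variable of an implicational tautology occurs at least twice, since otherwise making only this variable false would falsify it. This gives the second claim. In the axiom instance on the trace, the last variable of the axiom is replaced by a formula of size at least $|F_k|-a$.

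For the first claim, let $2k+g$ be the largest number of leaves of a formula in the proof. Call $L$ *long* if it has the form
$$A_m\to\dots\to A_1\to x_1\to\dots\to x_k\to H\to y.$$
The $x_i$ are then distinct variables with $x_i\tau=p_i$, and $y\tau=q$.

Each $x_i$ occurs a second time in $L$. Otherwise we could change $\tau$ at $x_i$ without affecting the formulas $B_1,\dots,B_m$. Then $F_k$ would remain a tautology after renaming the first occurrence of $p_i$, which is false. Mark the displayed occurrence of each $x_i$ and one further occurrence.

Every $A_j$ has an unmarked leaf, for otherwise $B_j$ would have no repeated variable. Hence $m\le g$. Moreover, a long formula has at least $2k$ leaves. So tracing back through a detachment adds a hypothesis with at most $g$ leaves, and the result is again long. Tracing back through a substitution does not enlarge the hypotheses. Thus, while the trace stays long, $A_1,\dots,A_m$ together have at most $g^2$ leaves.

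The formula $F_k$ is long, and no axiom is. Let $L'$ be the first formula on the trace that is not long. Its predecessor is a long formula $L=L'\sigma$. For the last variable $w$ of $L'$, the formula $w\sigma$ contains $H\to y$. Since $w$ occurs again in $L'$, a copy of $H$ lies inside some $A_j$. So $H$ has at most $g^2$ leaves.

The second occurrences of $x_1,\dots,x_k$ lie in $H$ or in the $A_j$. Therefore $k\le2g^2$, and some formula has size $2k+g-1\ge|F_k|+\sqrt{k/2}-2$. ∎

The additive bound therefore depends on Meredith's device of leaving substitutions implicit.

## 4 Realizing Rules by Detachment

The constructions of Sect. 3 do not suffice for the main theorem. Long lists of hypotheses increase the height, and generalization can increase the number of variables. In addition, the lemma $Y$ contains the tautologies $u\to u$ and $B\to S$. In this section we refine the mechanism so that MGTs are determined exactly and lemmas remain organic. From now on the logic is classical.

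### 4.1 Rules and Derivations

**Definition 9.** A *rule* $T_1,T_2\,/\,T$ consists of formulas such that $T_1\to T_2\to T$ is a tautology. Its variables are called *parameters*. A *rule system* is a finite set of rules together with a finite set of tautologies, the *initial lines*.

A *derivation* is a sequence of *lines*, taken up to renaming. Each line is initial or is obtained from earlier lines $P_1,P_2$ by a rule, in the following sense. After $P_1$, $P_2$ and the rule are renamed apart, $P_i=T_i\sigma_i$ for substitutions $\sigma_i$. The new line is $T\theta$, where $\theta$ is an mgu of the equations $T_1=P_1$ and $T_2=P_2$.

The derivation is *inert* if in every step $\sigma_1$, $\sigma_2$ and $\theta$ map all parameters to inert formulas.

All lines are tautologies. We abbreviate $T_1,T_1\,/\,T$ by $T_1\,/\,T$. The following criterion ensures that a step yields exactly the intended formula.

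**Proposition 10.** Let $T_1,T_2\,/\,T$ be a rule in which every parameter of $T$ occurs in $T_1$ or $T_2$. Let $T_1\sigma$ and $T_2\sigma$ be lines. Suppose that every variable common to these lines occurs in $x\sigma$ for some parameter $x$ common to $T_1$ and $T_2$. Then the rule yields $T\sigma$. The step is inert if $\sigma$ maps all parameters to inert formulas.

*Proof.* Rename the variables $y$ of the second line to $y'$. The equations reduce to $x=x\sigma$ for $x$ in $T_1$, and $x=(x\sigma)'$ for $x$ in $T_2$. On the variables of the two lines they impose exactly the identifications $y=y'$ for common variables $y$. So the mgu agrees with $\sigma$ on the parameters, up to a renaming. ∎

### 4.2 Guards

Fix a rule system. Choose $m$ such that its initial lines and the formulas in its rules have height at most $m-2$. Take new variables $r,t_1,\dots,t_m$, called *guards*, and define
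$$\begin{aligned}
A\Rightarrow_jB&=(t_j\to A)\to B,\\
W(E)&=(E\to r)\to t_1\to\dots\to t_m\to r,\\
J(A,B,C,E)&=(A\Rightarrow_{m-1}B)\Rightarrow_m(C\Rightarrow_{m-1}E).
\end{aligned}$$
For a formula $T$ of height at most $m-2$, define $T^\sharp$ by
$$x^\sharp=x,\qquad(\neg A)^\sharp=\neg A^\sharp,\qquad(A\to B)^\sharp=A^\sharp\Rightarrow_{h(A\to B)}B^\sharp.$$
In $T^\sharp\sigma$, the substitution is applied after the guards have been inserted. It neither affects nor introduces guards.

We need three observations.

- **(G1)** If $r$ is true or some $t_j$ is false, then $W(E)$ is true. Otherwise $W(E)$ has the value of $E$, and each $\Rightarrow_j$ behaves as $\to$.
- **(G2)** If $\sigma$ maps the variables of $T$ to inert formulas, then $T^\sharp\sigma$ is inert. The result of applying $J$ to four such formulas is also inert. Both claims follow from Proposition 2(3), since no guard occurs in the two arguments of the arrow that introduces it.
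- **(G3)** If $E$ is inert and does not contain $r$, then no proper subformula of $W(E)$ is a tautology. This follows from Propositions 2(2) and 2(3).

### 4.3 The Realization Theorem

The *rendering* of a line $T\theta$, obtained by a rule with conclusion $T$, is $W(T^\sharp\theta)$. The rendering of an initial line $L$ is $W(L^\sharp)$. By (G1), renderings are tautologies.

**Theorem 11 (Realization).** For every rule system there is a constant $\kappa$ with the following property. For every axiom system $\alpha$ and every derivation with $\ell$ lines, there is a D-term whose MGT is the rendering of the last line and whose compacted size is at most $3\ell+c_\alpha$. Here $c_\alpha$ may also depend on the rule system. For each lemma $L$ of this D-term with $|L|>c_\alpha$:

1. there is a line $P$ with $|L|\le|P|+\kappa$, $h(L)\le h(P)+\kappa$ and $v(L)\le v(P)+\kappa$;
2. $L$ is organic if the derivation is inert.

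*Proof.* We obtain the renderings of the lines in order. All kernel formulas are available as exact MGTs by Proposition 3. The renderings of initial lines are among them.

For a step as in Definition 9, take new variables $u,w$ and put
$$\begin{aligned}
X&=W\big(J(T_1^\sharp\sigma_1,\;T_1^\sharp,\;T_2^\sharp,\;T^\sharp)\big),\\
Y&=W\big(J(u,\;u,\;T_2^\sharp\sigma_2,\;w)\big)\to W(w).
\end{aligned}$$

*Part I. Obtaining $X$ and $Y$.* The rendering of $P_1$ has the form $W(S^\sharp\tau)$ with $S\tau=P_1$, where $S$ is an initial line or the conclusion of a rule. Take $S$, the present rule and a copy $\check T_1$ of $T_1$ with disjoint variables. Since $S$ and $\check T_1$ have the common instance $P_1$, they have an mgu $\mu$. Consider
$$W(S^\sharp\mu)\to W\big(J(\check T_1^\sharp\mu,\;T_1^\sharp,\;T_2^\sharp,\;T^\sharp)\big).$$
This is a tautology by (G1), because $S\mu=\check T_1\mu$ and $T_1\to T_2\to T$ is a tautology. Only finitely many such formulas arise, and we put them into the kernel.

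As $\mu$ is most general, there is a substitution $\lambda$ on the variables of $S\mu$ with $S^\sharp\mu\lambda=S^\sharp\tau$ and $\check T_1^\sharp\mu\lambda=T_1^\sharp\sigma_1$. So the rendering of $P_1$ is an instance of the antecedent, and one detachment yields exactly $X$.

In the same way, $Y$ is obtained from the rendering of $P_2$ by one detachment. The kernel formula is
$$W(S^\sharp\mu)\to W\big(J(u,\;u,\;\check T_2^\sharp\mu,\;w)\big)\to W(w),$$
where $S$ now belongs to the rendering of $P_2$ and $\mu$ is an mgu of $S$ and $\check T_2$.

*Part II. Combining Them.* Detach with $Y$ as major and $X$ as minor premise. The two occurrences of $W$ that are unified identify the two copies of the guards. The remaining equations are
$$u=T_1^\sharp\sigma_1,\qquad u=T_1^\sharp,\qquad T_2^\sharp\sigma_2=T_2^\sharp,\qquad w=T^\sharp.$$
The equations $T_i^\sharp\sigma_i=T_i^\sharp$ and $P_i=T_i$ both reduce to $x\sigma_i=x$ for the parameters $x$ of $T_i$. Hence the result is $W(T^\sharp\theta)$, the rendering of the new line. We have used three detachments.

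*Part III. Properties of the Lemmas.* The formula $X$ consists of a part of bounded size together with the formulas substituted into $T_1$. Each of these occurs as often as it does in $P_1$. The same holds for $Y$ and $P_2$, and for the rendering and the new line. This gives (1).

Let the step be inert. By (G2) and (G3), $X$ and the rendering are organic, and neither side of $Y$ has a tautologous proper subformula. The two sides of $Y$ are not tautologies themselves. Since $P_2$ is a tautology, both are false when all $t_j$ are true and $r,w$ are false. So $Y$ is organic as well. ∎

## 5 Bounding Size, Height and Variables Simultaneously

Fix a tautology $F$ and let $n=|F|$. We construct a derivation in a rule system that does not depend on $F$. The system consists of the rules and initial lines displayed in this section, for all values of their indices, which range over fixed finite sets. For the implicational language, the rules with $\neg$ are omitted.

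Call a derivation *narrow* if it meets two conditions:

- each line has size at most $n+O(1)$, height at most $h(F)+O(1)$ and at most $v(F)+O(1)$ variables;
- the derivation is inert in case $F$ is organic.

The plan is to run a case analysis directly on $F$, writing truth values into its leaves. Justifying such a change takes lines three times as large as the formula being changed. We therefore cut $F$ into pieces of size about $n/3$ and change one piece at a time.

### 5.1 Truth Values as Variables

Take five new *special* variables $\mathbf 0_+,\mathbf 0_-,\mathbf 1_+,\mathbf 1_-,o$. An assignment is *standard* if it makes $\mathbf 1_+,\mathbf 1_-$ true and the other three false. The formula
$$\Box E=\mathbf 1_+\to\mathbf 1_-\to(\mathbf 0_+\to o)\to(\mathbf 0_-\to o)\to(E\to o)\to o$$
has the value of $E$ under standard assignments and is true under all others.

All lines, and all formulas in rules, will have the form $\Box E$. **We write only $E$.** With this convention, $T_1,T_2\,/\,T$ is a rule exactly if $T_1\to T_2\to T$ is true under all standard assignments. This is immediate for each rule below.

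With one exception, in Lemma 15, steps are justified by Proposition 10. The special variables are always common parameters that are mapped to themselves. So only the other variables need to be checked. We abbreviate
$$\Lambda_1(A)=\mathbf 1_+\to A,\quad\Lambda_0(A)=A\to\mathbf 0_+,\quad\Lambda_*(A)=A\to\mathbf 1_+,\quad\langle A\rangle E=(A\to\mathbf 1_+)\to E.$$
Under standard assignments, $\Lambda_0(A)$ and $\Lambda_1(A)$ state the value of $A$, and $\Lambda_*(A)$ is true. The formula $\langle A\rangle E$ then has the value of $E$. Its purpose is to carry the variables of $A$ through unification.

### 5.2 Cutting the Goal into Pieces

As long as the current formula has a proper subformula of size at least $\lceil n/6\rceil$, replace a lowest such occurrence by a new variable. This happens at most five times. Then replace each immediate subformula by a new variable as well.

Let $C_1,\dots,C_k$ be the removed formulas and $z_1,\dots,z_k$ the variables that replace them. Let $G_0$ be what remains, a formula $z_i\to z_j$ or $\neg z_i$. We have $k\le7$ and
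$$|C_i|\le2\lceil n/6\rceil-1\le n/3+1.$$
Solving the equations $z_i=C_i$ turns $G_0$ back into $F$.

Put $G_i=C_i\to z_i$ if the $i$th replaced position is positive in $F$, and $G_i=z_i\to C_i$ otherwise. The formulas $G_0,\dots,G_k$ are the *pieces*, and
$$G=G_k\to\dots\to G_1\to G_0.$$
Then $|G|=n+2k$, $h(G)\le h(F)+k+1$ and $v(G)=v(F)+k$. Each leaf of $F$ reappears once in $G$, with the same polarity.

A *restriction* is a partial map $\rho$ from the variables of $G$ to $\{0,1,*\}$. We obtain $G^\rho$ by replacing the occurrences of each variable $x$ in the domain of $\rho$ as follows.

| $\rho(x)$ | positive occurrence in $G$ | negative occurrence in $G$ |
|---|---|---|
| $0$ | $\mathbf 0_+$ | $\mathbf 0_-$ |
| $1$ | $\mathbf 1_+$ | $\mathbf 1_-$ |
| $*$ | $\mathbf 0_+$ | $\mathbf 1_-$ |

For an occurrence $H$ of a subformula of $G$, we write $H^\rho$ for the corresponding part of $G^\rho$.

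**Lemma 12.**

1. Let $\rho$ be a total restriction that extends a partial assignment settling $F$. Suppose that it gives values in $\{0,1\}$ to the $z_i$ and the value $*$ to all remaining variables. Then $G^\rho$ is true under standard assignments.
2. If $F$ is organic, then $G_i^\rho$ is inert for all $i$ and $\rho$.

*Proof.* (1) Give the leaves of $F$ the values prescribed by $\rho$. Then $F$ is true. Suppose that $G_1^\rho,\dots,G_k^\rho$ are true. By monotonicity and induction on $i$, the value of $z_i$ is at least that of the subformula of $F$ which it replaces if the position is positive, and at most that value if it is negative. So the value of $G_0^\rho$ is at least that of $F$.

(2) Each $C_i$ generalizes a proper subformula of $F$. By Proposition 2, all pieces are therefore inert. Let $H$ be a subformula occurrence in a piece, and take an assignment that falsifies it. Within $H^\rho$, each special variable occurs with only one polarity. Make it false if that polarity is positive, and true otherwise. By monotonicity, $H^\rho$ is false. ∎

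Part (2) is the reason for using two variables for each truth value.

### 5.3 Evaluating and Comparing Restrictions

**Lemma 13 (Evaluation).** If $\rho$ is total and $G^\rho$ is true under standard assignments, then $G^\rho$ has a narrow derivation with $O(n)$ lines.

*Proof.* We derive $\Lambda_\beta(H)$ for every subformula $H$ of $G^\rho$, where $\beta$ is its value. For leaves these are initial lines. For compound formulas we use the rules
$$\Lambda_\beta(p),\ \Lambda_\gamma(q)\ /\ \Lambda_\delta(p\to q)\qquad\text{and}\qquad\Lambda_\beta(p)\ /\ \Lambda_{1-\beta}(\neg p),$$
where $\beta,\gamma\in\{0,1\}$ and $\delta$ is the value of $\beta\to\gamma$. We finish with $\Lambda_1(p)\,/\,p$. Only special variables occur, so Proposition 10 applies. The substituted formulas are inert by Proposition 2(2). ∎

For the next lemma, let $\rho$ be a restriction, let $x$ be a variable of $G$ outside its domain, and let $\beta\in\{0,1,*\}$. Put $\rho'=\rho\cup\{x\mapsto\beta\}$. Let $(\pi,\pi')$ be the pair $(\rho',\rho)$. If $\beta\ne*$, it may also be the pair $(\rho,\rho')$.

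**Lemma 14 (Comparison).** A narrow derivation can be extended by $O(n)$ lines, remaining narrow, so as to lead from the line $G^\pi$ to the line $\Lambda_\beta(x)\to G^{\pi'}$.

*Proof.* For an occurrence $H$ in $G$, let $\Delta(H)$ be $H^\pi\to H^{\pi'}$ if $H$ is positive, and $H^{\pi'}\to H^\pi$ if it is negative.

*Part I. Holding the Variables of a Piece.* For a piece $G_i$, consider $x$ together with the non-special variables of $G_i^\rho$. Let $R_i$ be an implicational formula of least height that has each of these as a leaf exactly once. Then
$$|R_i|\le|G_i|+1,\qquad h(R_i)\le h(G_i)+1,$$
and $R_i$ is inert by Proposition 2(2).

Starting from the initial line $\langle y\rangle\mathbf 1_+$, the rule
$$\langle p\rangle\mathbf 1_+,\ \langle q\rangle\mathbf 1_+\ /\ \langle p\to q\rangle\mathbf 1_+$$
builds $\langle R_i\rangle\mathbf 1_+$. Proposition 10 applies because the premises share only special variables. The rules
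$$\langle a\rangle\mathbf 1_+\,/\,\langle a\rangle\langle a\rangle\mathbf 1_+,\qquad\langle a\rangle\langle p\to q\rangle\mathbf 1_+\,/\,\langle a\rangle\langle p\rangle\mathbf 1_+,\qquad\langle a\rangle\langle p\to q\rangle\mathbf 1_+\,/\,\langle a\rangle\langle q\rangle\mathbf 1_+$$
then yield $\langle R_i\rangle\langle y\rangle\mathbf 1_+$ for every variable $y$ of $R_i$.

*Part II. Comparing the Two Versions of a Piece.* Write $[E]$ for $\langle a\rangle(\Lambda_\beta(u)\to E)$. For every occurrence $H$ in $G_i$ we derive the line
$$\langle R_i\rangle\big(\Lambda_\beta(x)\to\Delta(H)\big).\tag{1}$$

If $H$ is a leaf, then $\Delta(H)$ is $y\to y$ for a variable $y$, or it is an implication between $x$ and a special variable. In each case $\Lambda_\beta(x)\to\Delta(H)$ is true under standard assignments. For $\beta=*$, the implications involving $x$ are $\mathbf 0_+\to x$ and $x\to\mathbf 1_-$. So (1) follows from Part I by one of the rules
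$$\langle a\rangle\langle u\rangle\mathbf 1_+,\ \langle a\rangle\langle p\rangle\mathbf 1_+\ /\ [s\to s'].$$
Here $s,s'$ range over $u$, $p$ and the special variables, subject to $\Lambda_\beta(u)\to s\to s'$ being true under standard assignments.

For compound $H$ we use
$$[p'\to p],\ [q\to q']\ /\ [(p\to q)\to(p'\to q')]\qquad\text{and}\qquad[p'\to p]\ /\ [\neg p\to\neg p'].$$
In all these steps the common parameter $a$ is mapped to $R_i$, which contains every non-special variable involved. So Proposition 10 applies.

*Part III. Exchanging the Pieces.* With parameters $g_0,\dots,g_k,g'$, let
$$\Phi=g_k\to\dots\to g_1\to g_0,$$
and let $\Phi_i$ be $\Phi$ with $g'$ in place of $g_i$. Put $E_0=g_0\to g'$, and $E_i=g'\to g_i$ for $i\ge1$. Line (1) for $H=G_i$ is the instance of $[E_i]$ under
$$a\mapsto R_i,\quad u\mapsto x,\quad g_i\mapsto G_i^\pi,\quad g'\mapsto G_i^{\pi'}.$$

First choose $i$ such that $x$ occurs in $G_i$, and apply the rule
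$$\Phi,\ [E_i]\ /\ \Lambda_\beta(u)\to\Phi$$
to obtain $\Lambda_\beta(x)\to G^\pi$. The non-special variables of the second premise are those of $G_i^\rho$. Each of them that occurs in $G^\pi$ also occurs in $G_i^\pi$, as Proposition 10 requires.

Then, for $i=0,\dots,k$ in turn, replace $G_i^\pi$ by $G_i^{\pi'}$ with the rule
$$\Lambda_\beta(u)\to\Phi,\ [E_i]\ /\ \Lambda_\beta(u)\to\Phi_i.$$
Here the common parameters $u$ and $g_i$ cover all non-special variables of the second premise. The last line is $\Lambda_\beta(x)\to G^{\pi'}$.

*Part IV. The Bounds.* The lines of Parts I and II have size at most $3|G_i|+O(1)\le n+O(1)$ and height at most $h(G_i)+O(1)$. The lines of Part III exceed $G$ by $O(1)$ in size and height. Every variable is special or occurs in $G$. There are $O(n)$ lines in all.

Parameters are mapped only to variables, to subformulas of the $R_i$, and to subformulas of restricted pieces. If $F$ is organic, all of these are inert by Lemma 12(2). ∎

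**Lemma 15 (Moves).** Let $x$ be a variable of $G$ outside the domain of $\rho$. Each of the following can be done by a narrow extension with $O(n)$ lines:

1. passing from $G^{\rho\cup\{x\mapsto*\}}$ to $G^\rho$;
2. passing from $G^{\rho\cup\{x\mapsto0\}}$ and $G^{\rho\cup\{x\mapsto1\}}$ to $G^\rho$;
3. passing from $G^\rho$ to $G^{\rho\cup\{x\mapsto\beta\}}$, for $\beta\in\{0,1\}$.

*Proof.* For (1) and (2), apply Lemma 14 with $(\pi,\pi')=(\rho',\rho)$. Then apply, respectively,
$$\Lambda_*(u)\to\Phi\ /\ \Phi\qquad\text{or}\qquad\Lambda_0(u)\to\Phi,\ \Lambda_1(u)\to\Phi\ /\ \Phi.$$
All parameters are common to the premises, so Proposition 10 applies.

For (3), Lemma 14 with $(\pi,\pi')=(\rho,\rho')$ gives $\Lambda_\beta(x)\to G^{\rho'}$. Apply the rule
$$\Lambda_\beta(u)\to\Phi,\ \Lambda_\beta(u)\ /\ \Phi,$$
taking as second premise the initial line $\Lambda_0(\mathbf 0_+)$ or $\Lambda_1(\mathbf 1_+)$. Unification identifies the two copies of the special variables, and it identifies $x$ with $\mathbf 0_+$ or $\mathbf 1_+$. Since $x$ does not occur in $G^{\rho'}$, the result is $G^{\rho'}$.

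In all three cases the parameters are mapped to variables and restricted pieces. ∎

### 5.4 The Main Theorem

**Theorem 16 (Simultaneous Bounds).** There is an absolute constant $c$ with the following property. For every axiom system $\alpha$ of classical logic, in the implicational or the full language, there is a number $c_\alpha$ such that every tautology $F$ is the MGT of a D-term $d$ for which:

1. every lemma $L$ of $d$ with $|L|>c_\alpha$ satisfies
$$|L|\le|F|+c,\qquad h(L)\le h(F)+c,\qquad v(L)\le v(F)+c;$$
2. if $F$ is organic, every lemma $L$ of $d$ with $|L|>c_\alpha$ is organic;
3. $\mathrm{csize}(d)\le c\cdot|F|\cdot v(F)\cdot\mathrm{res}(F)+c_\alpha$.

*Proof.* Take a shortest case analysis for $F$. We derive $G^\rho$ for its members $\rho$ in order.

Suppose that $\rho$ settles $F$. Extend it by each of the $2^k$ assignments of truth values to the $z_i$, and by $*$ on all other variables. Lemmas 12(1) and 13 give the corresponding lines. Remove the values $*$ by Lemma 15(1), and then the values of the $z_i$ by Lemma 15(2).

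Otherwise, there are a variable $x$ and earlier members contained in $\rho\cup\{x\mapsto0\}$ and $\rho\cup\{x\mapsto1\}$. Extend their lines to these two restrictions by Lemma 15(3), and combine the results by Lemma 15(2).

Since $k\le7$, each member costs $O(n\cdot v(F))$ lines. The last member is empty. So we have a narrow derivation of $G$ with $O(n\cdot v(F)\cdot\mathrm{res}(F))$ lines.

It remains to return from $G$ to $F$. Let $U$ arise from $G$ by replacing each $C_i$ with a parameter $y_i$ and $G_0$ with a parameter $g_0$. There are only finitely many such formulas $U$. Append a step with the rule $U\,/\,U$, which keeps the derivation narrow. We now write $\Box$ explicitly again. Theorem 11 gives a D-term with MGT
$$W\big((\Box U)^\sharp\sigma\big),\qquad\sigma=\{y_1\mapsto C_1,\dots,y_k\mapsto C_k,\ g_0\mapsto G_0\}.$$

Define a substitution $\eta$ as follows:

- each $y_i$ is mapped to $z_i$;
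- $\mathbf 1_+,\mathbf 1_-$ and all $t_j$ are mapped to $u\to u$;
- $\mathbf 0_+,\mathbf 0_-,o$ and $r$ are mapped to $g_0$.

The formula
$$\big(W((\Box U)^\sharp)\big)\eta\to g_0$$
is a tautology. Indeed, if $g_0$ is false, then the antecedent has the value of $(z_k\to z_k)\to\dots\to(z_1\to z_1)\to g_0$, which is false. We add this formula to the kernel and detach.

Unification binds the guards and special variables of the minor premise, none of which occurs in $G_0$ or in any $C_i$. Apart from that, it equates $g_0$ with $G_0$ and each $z_i$ with $C_i$. The result is exactly $F$.

The rule system is independent of $F$ and $\alpha$, so its constant $\kappa$ is absolute. The three claims now follow from Theorem 11 and the narrowness of the derivation. ∎

The bounds in (1) are optimal up to the additive constant. If no tautology is strictly more general than $F$, then $F$ itself is a lemma of each of its proofs. By (3), the restricted space contains a proof of polynomial compacted size whenever the ordinary clausal form of $\neg F$ has a resolution refutation of polynomial length.

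## 6 Consequences for Proof Search

### 6.1 Saturation with Thresholds

Call a lemma $L$ *admissible* for a goal $F$ if $|L|\le c_\alpha$, or if $L$ satisfies the three bounds of Theorem 16(1) and is organic in case $F$ is.

**Corollary 17.** Close a classical axiom system under CD, retaining only admissible lemmas and only one of any two variants. This process terminates, and it produces a lemma that subsumes $F$ if and only if $F$ is a tautology. If the bound on the number of variables is omitted, subsumed lemmas may be deleted as well.

*Proof.* There are finitely many admissible lemmas up to renaming. Soundness is clear, and completeness follows from Theorem 16. Without the bound on variables, every tautology that generalizes an admissible lemma is admissible. By induction, each lemma of the D-term from Theorem 16 is then subsumed by a member of the saturated set. ∎

### 6.2 Proof-Subproof Terms for Łukasiewicz's Axiom

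Let the label $1$ stand for the single axiom $((p\to q)\to r)\to(r\to p)\to s\to p$ of classical implicational logic [10]. The *proof-subproof (PSP) levels* of [18] are defined inductively. Level 0 contains only $1$. Level $j+1$ contains $\mathsf D(d,d')$ and $\mathsf D(d',d)$, for $d$ in level $j$ and $d'$ a subterm of $d$.

The *left* and *right successive heights* of a D-term are the largest numbers of consecutive left and right edges on a path in it. Both reach 7 in Meredith's proof [18].

Some D-terms belong to no PSP level. We show that no theorem is lost in this way. The construction stores lemmas and retrieves them later. It resembles the simulation of resolution by linear resolution with added tautologous clauses [3].

**Theorem 18.** Let $d$ be a D-term over Łukasiewicz's axiom with compacted size $N\ge1$. There is a D-term in PSP level $4N+6$ with the same MGT, with left successive height at most 6 and right successive height at most 3. Apart from six fixed formulas, each of its lemmas has the form $L$ or $y\to L$, where $L$ is a lemma of $d$ and $y$ is new.

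*Proof.* We use the proof of $x\to y\to x$ from [18, Sect. 6.3]:
$$K=\mathsf D\big(\mathsf D\big(\mathsf D(1,1),\ \mathsf D(\mathsf D(\mathsf D(1,\mathsf D(1,1)),1),1)\big),\ 1\big).$$
It lies in PSP level 6, and its left and right successive heights are 3 and 2. Its leftmost path has length 3.

List the distinct subterms of $d$ as $d_0=1,d_1,\dots,d_N=d$, each after its own subterms. Let $L_i$ be the MGT of $d_i$. Put $e_0=1$ and define
$$s_i=\mathsf D(K,e_i),\qquad f_i=\mathsf D(s_i,1).$$
For $d_i=\mathsf D(d_j,d_l)$, define
$$b_i=\mathsf D(s_j,f_{i-1}),\qquad e_i=\mathsf D(b_i,f_l).$$
By induction, $e_i$ and $f_i$ have MGT $L_i$, the term $s_i$ has MGT $y\to L_i$, and $b_i$ has MGT $L_j$.

In the sequence
$$K,\ s_0,\ f_0,\ b_1,\ e_1,\ s_1,\ f_1,\ \dots,\ b_N,\ e_N,$$
each term after $K$ combines its predecessor with an earlier term or with $1$. All of these are subterms of the predecessor. So $e_N$ lies in PSP level $4N+6$.

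The leftmost paths of $s_i,f_i,b_i,e_i$ have lengths at most $4,5,5,6$. Their rightmost paths have lengths at most $3,1,2,2$. Every other subterm of $e_N$ is a subterm of $K$. ∎

Passing from $L$ to $y\to L$ adds one to the size, height and number of variables, and it turns an organic formula into a weakly organic one. Theorems 16 and 18 therefore combine.

**Corollary 19.** There is a constant $c$ such that every implicational tautology $F$ is the MGT of a D-term over Łukasiewicz's axiom with all of the following properties.

1. It lies in a PSP level at most $c\cdot|F|\cdot v(F)\cdot\mathrm{res}(F)$.
2. Its left and right successive heights are at most 6 and 3.
3. Each of its lemmas exceeds $F$ by at most $c$ in size, height and number of variables.
4. If $F$ is organic, each of its lemmas of size greater than $c$ is organic or weakly organic.

## 7 Conclusion

Condensed detachment has no subformula property, but in classical logic a finite set of exceptions is all that prevents the goal from bounding the lemmas up to an additive constant. This holds for size, height and number of variables together, and organic goals need only organic lemmas beyond that set. The restricted proofs still simulate resolution. For Łukasiewicz's axiom they can also be given the shape that Wernhard and Bibel found in the historical proofs.

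These are completeness results, and they do not predict running times. We have not computed $c_\alpha$ for any axiom system, nor optimized the constant of Theorem 16. In particular, the results do not account for the specific thresholds that succeed on small benchmark problems. The PSP terms of Theorem 18 derive the same lemma repeatedly, so that theorem does not cover PSP enumeration combined with deletion of duplicates.

Two questions remain open. One is whether the constant 4 in Theorem 6 can be lowered to 0, so that beyond a fixed finite set no lemma need be larger than the goal at all. The other is whether a simultaneous additive bound can include the size of lemmas represented as DAGs, a further formula measure considered in [18].
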